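# What Maximizing the Natural Indirect Effect Measures, and How Hard It Is

Claude

*Autonomous unpublished manuscript*

## Abstract

Herlau and Larsen proposed learning a binary causal variable, together with a policy that manipulates it, by maximizing the natural indirect effect (NIE). We study the global optimum of this objective in finite acyclic Markov decision processes with a nonnegative terminal reward and a baseline policy of full support. Let $\mu$ be the baseline return. We show that the optimum of $\mu+\mathrm{NIE}$ depends on the reward only through its baseline distribution, up to a factor of two, and that this factor is sharp. For binary rewards the optimal NIE lies in $[0,1-\mu]$. When variables are triggered by the current state, as in the original method, we prove that it is NP-hard to tell whether the optimum is near the bottom or the top of this interval. Approximation within any constant factor remains NP-hard when both policies are given. When variables may depend on the history, the optimum of $\mu+\mathrm{NIE}$ has a fully polynomial approximation scheme.

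## Introduction

A useful causal concept is something an agent can bring about and that matters for its reward. Herlau and Larsen (2022) turned this idea into a training objective. They score a binary event by the product of two terms: how well it predicts the return under a baseline policy, and how much more often a second policy can make it happen. This product is Pearl's (2001) formula for the *natural indirect effect* (NIE). They argue that the first term rules out events unrelated to the reward, and that a causal variable can be found only when the baseline policy is suboptimal.

Once the variable is learned, the meaning of the score depends on all the variables the learner could choose. We therefore ask: how much does the largest attainable NIE say about where the reward comes from, and can it be computed?

Take their Doorkey maze, in which the agent must unlock a door to reach a goal. Suppose the baseline succeeds with probability $0.01$ and some other policy always succeeds. The largest NIE is then $0.99$. Now disconnect the reward from the maze, and pay it through an independent lottery with winning probability $0.01$. Every policy becomes optimal. Yet the event "the old goal was reached *or* the lottery was won" has an NIE of $0.49$. One half of the event can be manipulated, and the other half predicts the reward.

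We show that this example reflects a general law. We work in finite acyclic environments with a nonnegative terminal reward and a baseline of full support and return $\mu$.

1. Two rewards with the same baseline distribution give optimal values of $\mu+\mathrm{NIE}$ within a factor of two. The factor is sharp, and the underlying inequality holds for mediators with any finite number of levels (Theorem 1, Corollary 1).
2. For state-triggered variables and binary rewards, it is NP-hard to distinguish an optimal NIE near $0$ from one near its ceiling $1-\mu$ (Theorem 2). Constant-factor approximation is NP-hard even when both policies are given (Theorem 3).
3. For variables that may depend on the history, the optimum of $\mu+\mathrm{NIE}$ can be approximated to any relative accuracy in polynomial time (Theorem 4).

**Related Work:** Learned mediators have mainly been analyzed in linear models (Chén et al. 2018). The closest result is by He (2026), who maximizes the indirect effect over linear scores for a given treatment. The optimum bisects a treatment direction and an outcome direction, and the angle $\varphi$ between them enters its value through a factor $(1+\cos\varphi)/2$. Theorem 1 is a counterpart for discrete mediators which needs no structural model. Theorem 3 shows that the tractability of the linear problem does not extend to state-triggered variables.

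It is known that merging different events into one variable can make causal statements ambiguous (Spirtes and Scheines 2004; VanderWeele 2012). We determine how far an optimizer can exploit this.

In Markov decision processes, Baier et al. (2022) prove NP-hardness of exact threshold problems for probability-raising causes, and Jinnai et al. (2019) prove hardness of approximation for options that minimize planning time. Kiefer and Tang (2020) study whether policies can make the total variation distance between trace distributions zero or one. For two given finite-horizon Markov chains, that distance has an approximation scheme (Feng, Liu, and Liu 2024). Our reductions show that the problem changes when the distinguishing event must be a visit to a set of states. The list decoding and label-extended graph they use are standard tools (see Raghavendra and Steurer 2010 for the latter). Our algorithm uses approximate Pareto sets (Papadimitriou and Yannakakis 2000).

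## Methods

We consider a finite acyclic Markov decision process (MDP) with initial state $s_0$. A time limit is modelled by including a clock in the state. The return is $Y=y(S_T)\ge0$, where $S_T$ is the terminal state. The baseline $\pi_a$ is a Markov policy that gives positive probability to every action, as a softmax policy does. The manipulating policy $\pi_b$ may be randomized and history dependent. In computational statements, the MDP and the given policies are explicit tables of rational numbers. All proofs are in the appendix.

### Mediation Analysis

Let $P$ and $Q$ be the laws of an episode under $\pi_a$ and $\pi_b$, including any auxiliary randomness. Full support gives $Q\ll P$. Expectations are under $P$ unless marked otherwise, $\mu=\mathbb E[Y]$, and $\mathbb E[Y;E]$ means $\mathbb E[Y1_E]$. For a variable $Z$ with finitely many values, define the *mediated return* $M$ and the NIE by

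$$M(Z)=\sum_z \mathbb E[Y\mid Z=z]\,Q(Z=z),\qquad \mathrm{NIE}(Z)=M(Z)-\mu. \tag{1}$$

Throughout, NIE refers to this formula, which is the training objective. We do not assume that it identifies a counterfactual.

For binary $Z$, put $p=P(Z=1)$, $m=\mathbb E[YZ]$ and $q=Q(Z=1)$. For $0<p<1$,

$$\mathrm{NIE}=\big(\mathbb E[Y\mid Z=1]-\mathbb E[Y\mid Z=0]\big)(q-p)=\Big(\frac mp-\mu\Big)\frac{q-p}{1-p}. \tag{2}$$

A constant variable has NIE zero.

### Causal Variables and Policies

A *state variable* is given by a function $\Phi$ from states to $[0,1]$. At each visited state $s$, including the terminal one, it *fires* with probability $\Phi(s)$, using a fresh coin. We set $Z=1$ if it ever fires. This is the class of Herlau and Larsen. Their agent returns to $\pi_a$ after firing, which does not change $q$.

A *history variable* may let $\Phi$ depend on all states visited so far. Equivalently, it equals one with an arbitrary probability $\phi(S_0,\dots,S_T)$.

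Since $\pi_b$ is trained to make $Z$ true, we call $(Z,\pi_b)$ *admissible* if $q\ge p$. This holds whenever $\pi_b$ maximizes $q$. For either class of variables, $M^*$ and $\mathrm{NIE}^*=M^*-\mu$ denote the suprema over admissible pairs.

**Example:** A *lottery* is a reward $Y\sim\mathrm{Bern}(\mu)$ drawn in the last transition, independently of the past and of the policy. Let $W$ be a state variable decided before the draw, which is true with probabilities $p_W$ and $q_W$ under the two policies. Then $Z=\max(W,Y)$ is a state variable with $\mathbb E[Y\mid Z=0]=0$, and (2) gives

$$\mathrm{NIE}(Z)=\frac{\mu(1-\mu)(q_W-p_W)}{\mu+(1-\mu)p_W}. \tag{3}$$

### Dependence on the Reward

The first result holds for any probability measures $Q\ll P$ and any $P$-integrable $Y\ge0$. Let $W$ take the values $0,\dots,k-1$, each with positive baseline probability. Order the values so that $Q(W=j)/P(W=j)$ is nondecreasing.

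Rank the episodes by $Y$, breaking ties with independent randomness, and cut the ranking into blocks with the same probabilities as the levels of $W$. This gives a variable $V$ for which $\{V\ge j\}$ is the highest-reward event of baseline probability $P(W\ge j)$. Define

$$B(W)=\sum_j \mathbb E[Y\mid V=j]\,Q(W=j). \tag{4}$$

Each $\mathbb E[Y\mid V=j]$ is an average of the quantile function of $Y$ over an interval. Hence $B(W)$ depends on the reward only through its baseline distribution. It does not use the association between $Y$ and $W$, or the return of $\pi_b$.

**Theorem 1 (Factor of two).** *In this setting there is a variable $Z$, obtained from $\max(W,V)$ by merging consecutive levels if necessary, such that*

$$M(W)\le B(W)\le 2M(Z).$$

For binary $W$, the variable $\max(W,V)$ says "$W$ happened, or the reward was high". It is a state variable whenever $W$ is.

**Corollary 1 (Relocating the reward).** *Fix the MDP, the baseline, and either class of binary variables. Let $B^*$ be the supremum of $B(W)$ over admissible pairs $(W,\pi_b)$. Then*

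$$\tfrac12B^*\le M^*\le B^*.$$

*In particular, nonnegative terminal rewards $Y,Y'$ with the same baseline distribution satisfy*

$$M^*(Y')\ge\tfrac12M^*(Y),\qquad\text{that is,}\qquad \mathrm{NIE}^*(Y')\ge\tfrac12\big(\mathrm{NIE}^*(Y)-\mu\big).$$

*The factor two cannot be reduced, either here or in Theorem 1.*

A learner can therefore choose $W$ and $\pi_b$ knowing only a histogram of baseline returns. Once the reward is revealed, either $\max(W,V)$ or a constant variable attains half the optimal mediated return. The statement is most informative for sparse rewards. For two binary rewards with the same $\mu$, the optimal *returns* can differ by a factor of $1/\mu$, while the optimal *mediated returns* differ by at most two.

### Hardness of Finding a State Variable

For binary $Y$ we have $0\le\mathrm{NIE}^*\le1-\mu$. The two ends of this interval are computationally indistinguishable.

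**Theorem 2 (Joint optimization).** *Fix a rational $\mu\in(0,1)$ and $0<\varepsilon<(1-\mu)/2$. For state variables, it is NP-hard to distinguish the following cases.*

- *Some set of states is visited with probability at most $\varepsilon$ under $\pi_a$ and at least $1-\varepsilon$ under another policy, and $\mathrm{NIE}^*\ge1-\mu-\varepsilon$.*
- *Every state variable and every policy satisfy $|q-p|\le\varepsilon$, and so $\mathrm{NIE}^*\le\varepsilon$.*

*This holds with a uniform baseline, a lottery reward of mean $\mu$, and a horizon and number of actions bounded in terms of $\mu$ and $\varepsilon$.*

So it is hard even to decide whether the agent can substantially manipulate any state variable.

The algorithm of Herlau and Larsen alternates between updating $\pi_b$ and updating $\Phi$. For fixed $\Phi$, the best $\pi_b$ is found by ordinary dynamic programming. Finding the best $\Phi$ for fixed $\pi_b$ is hard.

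**Theorem 3 (Given policies).** *Suppose there are two actions, the reward is a lottery with fixed rational mean $\mu\in(0,1)$, and a deterministic Markov policy $\pi_b$ is given along with $\pi_a$. Let $\mathrm{NIE}^*_b$ be the supremum over state variables with $q\ge p$. For every sufficiently small $\varepsilon>0$, it is NP-hard to distinguish $\mathrm{NIE}^*_b\le\varepsilon$ from*

1. *$\mathrm{NIE}^*_b\ge\mu(1-\mu)/25$;*
2. *$\mathrm{NIE}^*_b\ge1-\mu-\varepsilon$, provided the Unique Games Conjecture holds.*

A proof of that conjecture appears in a recent preprint (OpenAI 2026). Only part 2 uses it.

### Bellman Updates for History Variables

A state variable must treat all arrivals at a state alike. A history variable need not, and this permits a Bellman recursion over the attainable triples $(p,m,q)$.

Let $P_a(s'\mid s)$ be the baseline transition probability and $P(s'\mid s,a)$ the kernel of the MDP. Restrict $\phi$ to a finite set $G\subset[0,1]$. For terminal $s$, put $\mathcal V(s)=\{(t,t\,y(s),t):t\in G\}$. For other states, put

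$$\mathcal V(s)=\bigcup_a\ \sum_{s'}\operatorname{diag}\big(P_a(s'\mid s),\,P_a(s'\mid s),\,P(s'\mid s,a)\big)\,\mathcal V(s'). \tag{5}$$

The sum runs over all successors of $s$ and chooses one triple from each set. To *prune* a set of triples at ratio $1+\gamma$, divide each coordinate axis into $\{0\}$ and the intervals $[(1+\gamma)^i,(1+\gamma)^{i+1})$, and keep one triple from each occupied cell.

> **Algorithm 1: History variable planner**
>
> 1. Let $N$ be the number of states, and $\kappa$ the $N$th power of the smallest positive entry of $P_a$. Set $\delta=\varepsilon^2/12$ and $\gamma=\delta/(2N^2)$.
> 2. Let $G$ consist of $0$ and the numbers $(1+\delta)^{-i}\ge\delta\kappa/2$ with $i\ge0$.
> 3. Evaluate (5) backwards. Add one successor at a time, prune after each addition, and record how each retained triple was formed.
> 4. Among the constant variable and the triples at $s_0$ with $0<p<1$ and $q\ge p$, return one with the largest NIE.

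**Theorem 4 (Approximation with memory).** *For rational $\varepsilon\in(0,1)$, Algorithm 1 runs in time polynomial in the input size and $1/\varepsilon$. It returns an admissible history variable and policy, each with polynomially many memory states, such that $M\ge(1-\varepsilon)M^*$. Here $M^*$ is the optimum over history variables. For $Y\in[0,1]$, the NIE is thus within $\varepsilon$ of optimal. The same guarantees hold for the problem with a given Markov policy $\pi_b$, after substituting its transition probabilities for $P(s'\mid s,a)$ in (5).*

## Examples

### A Coloured Door

The agent first picks one of five colours. The next state displays the colour, which has no further effect. The agent then chooses whether to open a door. An open door leads to reward with probability $1/2$, and a closed door never does. The baseline is uniform, so $\mu=1/4$ and the optimal return is $1/2$.

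The variable "the door is opened" has NIE $1/4$, which is exactly the improvement available. The variable "red was picked, or the reward was obtained" has $p=2/5$, $m=1/4$ and $q=1$, so its NIE is $3/8$. The objective prefers this second variable. Its policy picks red and hands control back to the baseline, leaving the return unchanged.

### A Lottery in the Doorkey Environment

Herlau and Larsen report a baseline return of $0.24$ and an NIE of $0.098$. Their learned variable is true with probability $0.55$ under $\pi_a$ and $0.79$ under $\pi_b$. Keep both policies, call this variable $W$, and replace the reward by a lottery of mean $0.24$. By (3), $\max(W,Y)$ has an NIE of about $0.067$, although no action affects the reward. The reported numbers are averages over runs, so this calculation is only an illustration.

## Conclusion

The NIE checks that an event predicts the reward and that it can be manipulated. It does not check that the same occurrences of the event do both. Corollary 1 gives the consequence: up to a factor of two, the optimal mediated return is determined by the dynamics, the baseline policy and the histogram of baseline returns. A large NIE therefore does not show that the baseline can be improved.

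These results concern the global optimum over all state or history variables. They are compatible with the finding that a particular network and training procedure learn the door. They suggest that the choice of network and procedure is an important part of that success.

An objective can avoid the lottery example by using rewards observed under the manipulating policy. For instance, the total indirect effect of Robins and Greenland (1992) is $\sum_z\mathbb E_Q[Y\mid Z=z]\,(Q(Z=z)-P(Z=z))$. Whenever it is defined it is at most $\mathbb E_Q[Y]$, and hence at most $\mu$ in a lottery. We leave open whether such an objective can single out intermediate events like the door, and how much memory is needed to escape Theorem 2.

## Appendix

### A. Proof of Theorem 1

For $0\le j<k$, put

$$x_j=P(W\ge j),\qquad C_j=\mathbb E[Y;V\ge j],\qquad \ell_j=\frac{Q(W=j)}{P(W=j)},\qquad \Delta_j=\ell_j-\ell_{j-1}\ge0,$$

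with $\ell_{-1}=0$. Summation by parts gives

$$M(W)=\sum_j\Delta_j\,\mathbb E[Y;W\ge j],\qquad B(W)=\sum_j\Delta_jC_j.$$

Among events $E$ of probability $x_j$, the event $\{V\ge j\}$ maximizes $\mathbb E[Y;E]$. Hence $M(W)\le B(W)$. This half is the classical Hardy–Littlewood rearrangement argument.

For the other half, let $E_j=\{\max(W,V)\ge j\}$ for $0\le j\le k$. Define the nondecreasing function

$$\Lambda(x)=\sum_j\Delta_j\min(x,x_j).$$

It satisfies $\Lambda(x_j)=\mathbb E[\ell_W;W\ge j]=Q(W\ge j)$. For $j<k$ we therefore have

$$P(E_j)\le2x_j,\qquad \mathbb E[Y;E_j]\ge C_j,\qquad Q(E_j)\ge\Lambda(x_j)\ge\Lambda\big(P(E_j)/2\big). \tag{6}$$

Let $H$ be the least concave majorant on $[0,1]$ of the points $(P(E_j),\mathbb E[Y;E_j])$, $0\le j\le k$. Then $H(0)=0$, and $H$ attains its maximum $\mu$ at $1$, so it is nondecreasing. Extend it by the constant $\mu$ beyond $1$. By (6),

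$$H(2x_j)\ge H(P(E_j))\ge C_j. \tag{7}$$

Let $0=t_0<\dots<t_r=1$ be the breakpoints of $H$. Choose $k=j_0>\dots>j_r=0$ such that $t_i=P(E_{j_i})$ and $H(t_i)=\mathbb E[Y;E_{j_i}]$. Let $Z$ have the level sets $E_{j_i}\setminus E_{j_{i-1}}$, for $1\le i\le r$.

The mean of $Y$ on the $i$th level set is the slope $h_i$ of $H$ on $(t_{i-1},t_i)$. Put $h_{r+1}=0$ and $e_i=h_i-h_{i+1}\ge0$. Then $H(x)=\sum_ie_i\min(x,t_i)$ for all $x\ge0$. Summation by parts, (6) and (7) give

$$M(Z)=\sum_ie_i\,Q(E_{j_i})\ \ge\ \sum_{i,j}e_i\Delta_j\min(t_i/2,x_j)\ =\ \frac12\sum_j\Delta_jH(2x_j)\ \ge\ \frac12B(W).\qquad∎$$

### B. Proof of Corollary 1

A constant $W$ has $M(W)=B(W)=\mu$. For other binary $W$, admissibility is exactly the ordering required in Theorem 1. Thus $M^*\le B^*$.

The variable $Z$ supplied by the theorem is either constant or $\max(W,V)$. Given the episode, $V$ is an independent coin whose bias $\psi(s)$ depends only on the terminal state $s$. We obtain $\max(W,V)$ by replacing $\Phi$ with $1-(1-\Phi)(1-\psi)$ at terminal states, so it belongs to the same class as $W$.

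If $Z$ is not constant, concavity of $H$ gives $\mathbb E[Y\mid Z=1]\ge\mathbb E[Y\mid Z=0]$. If $(Z,\pi_b)$ is inadmissible, (2) then gives $M(Z)\le\mu$, and a constant variable does at least as well. Hence $M^*\ge B^*/2$. The comparison of two rewards follows because they have the same $B^*$.

**Sharpness.** Let $0<\mu\le1/2$. There is one decision, between moving to state $g$ and moving to state $g'$. The baseline chooses $g$ with probability $\mu$. A lottery of mean $\mu$ follows, and the terminal state records both results. Let $Y$ indicate $g$, and let $Y'$ be the lottery. The indicator $W$ of $g$, with the policy that always chooses $g$, gives $M^*(Y)=B(W)=1$.

For any policy, the likelihood ratio $L=dQ/dP$ satisfies $L\le1/\mu$. In $L^2(P)$ we therefore have $\|L\|^2\le1/\mu$, $\|Y'\|^2=\mu$ and $\langle L,Y'\rangle=\mu$. Let $Z$ be any finite-valued variable, and let $\mathcal E$ be conditional expectation given $Z$. Since $2\mathcal E-I$ is an isometry, the mediated return for $Y'$ is

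$$\langle L,\mathcal EY'\rangle=\tfrac12\langle L,Y'\rangle+\tfrac12\langle L,(2\mathcal E-I)Y'\rangle\le\tfrac12(\mu+1).$$

This is the usual proof of Buzano's inequality. Letting $\mu\to0$ proves sharpness. ∎

### C. Tools for the Reductions

A *game* consists of a bipartite multigraph, a left alphabet $\Sigma$, a right alphabet $[R]$, and a map $\rho_e:\Sigma\to[R]$ for each edge $e=(u,v)$. A labelling satisfies $e$ if $\rho_e$ sends the label of $u$ to the label of $v$. The *value* is the largest fraction of edges that one labelling satisfies. The game is *unique* if $\Sigma=[R]$ and all the maps are bijections.

For every sufficiently small $\eta>0$, with alphabets depending only on $\eta$, it is NP-hard to distinguish value at most $\eta$ from

- **(G1)** value $1$, for general games (Arora et al. 1998; Raz 1998);
- **(G2)** value at least $1/3$, for unique games. This follows from the 2-to-2 Games Theorem, whose proof was completed by Khot, Minzer, and Safra (2023).

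The Unique Games Conjecture (Khot 2002) is the same statement with

- **(G3)** value at least $1-\eta$, for unique games.

Both reductions consist of $K$ consecutive rounds, each with its own states, followed by a lottery. Each round starts at a single *hub* state.

**Lemma 1 (Comparing rounds).** *Fix $\Phi$ and $\alpha,\delta\ge0$. Suppose a reference policy fires in round $r$ with probability $h_r$ whatever the past, and has total firing probability $p_0$. Let $h'_r$ be the firing probability of another policy in round $r$, given a past with no firing, and let $q$ be its total firing probability.*

*If always $h'_r-h_r\le\alpha h_r+\delta$, then $q-p_0\le\alpha+K\delta$. If always $h_r-h'_r\le\alpha h_r+\delta$, then $p_0-q\le\alpha+K\delta$.*

*Proof.* Let $a_r$ be the reference probability of firing in round $r$ or later, given no earlier firing. Let $b_r$ be the supremum, over pasts, of the same probability for the other policy. The lottery does not depend on the policy, so $a_{K+1}=b_{K+1}$. We have $a_r=h_r+(1-h_r)a_{r+1}$, and

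$$h'_r+(1-h'_r)b_{r+1}-a_r=(h'_r-h_r)(1-b_{r+1})+(1-h_r)(b_{r+1}-a_{r+1}).$$

Backward induction gives $b_r-a_r\le\alpha a_r+(K-r+1)\delta$, which proves the first claim. For the second, use infima and the same identity. ∎

### D. Proof of Theorem 2

Let $n$ be a large integer depending on $\mu$ and $\varepsilon$. Take a game from (G1) with $\eta=1/(2n^5)$. Add unused right labels so that $R\ge2n^3$ and $n$ divides $R$. Put

$$\beta=n^2/R,\qquad K=R/n,\qquad D=2n^3.$$

Let $\nu$ be the law of the right endpoint of a uniform edge. A *noise state* is a pair $(v,\tau)$ with $v\sim\nu$ and an independent uniform $\tau\in[R]$.

**One round.** From the hub, the process moves to the left endpoint $u$ of a uniform edge. This is the only decision state. Its actions are the pairs $(\sigma,i)\in\Sigma\times[n^2]$.

- If $i\neq1$, the next state is a noise state.
- If $i=1$, the next state is a noise state with probability $1-\beta$. With probability $\beta$ it is $(v,\rho_e(\sigma))$, for a uniform edge $e=(u,v)$ at $u$.

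The round then ends. The baseline is uniform. The construction has polynomial size, and its horizon and number of actions depend only on $n$.

**Value one.** Let $\sigma(u),\tau(v)$ be a labelling that satisfies every edge. Let $W$ indicate a visit to a state $(v,\tau(v))$ in any round. The baseline visits such a state with probability at most $1/R+\beta/n^2=2/R$ per round, so $p_W\le2/n$. The policy $u\mapsto(\sigma(u),1)$ does so with probability at least $\beta$ per round, so $q_W\ge1-e^{-n}$. For large $n$, the first case of the theorem follows from (3).

**Value at most $\eta$.** Fix $\Phi$ and a round. Let $c$ be the mean of $\Phi$ at a noise state, and put

$$L(v)=\sum_\tau\Phi(v,\tau),\qquad F(u,\sigma)=\mathbb E_{e=(u,v)\mid u}\,\Phi(v,\rho_e(\sigma)).$$

Then $\mathbb E_\nu L=Rc$. We claim that

$$\mathbb E_u\max_\sigma F(u,\sigma)\le D\eta+Rc/D. \tag{8}$$

Give each $u$ a maximizing label. By Markov's inequality, edges with $L(v)>D$ contribute at most $Rc/D$ to the left side. Give each $v$ with $L(v)\le D$ a random label, equal to $\tau$ with probability at least $\Phi(v,\tau)/D$. The expected fraction of satisfied edges is at least $1/D$ times the contribution of the remaining edges. It is also at most $\eta$. This proves (8).

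As the reference policy, take one that never chooses $i=1$. Its firing probability $h$ in this round is at least $c$. Every policy has the same law up to the decision state. After the decision, the firing probability at the next state is either $c$ or $(1-\beta)c+\beta F(u,\sigma)$. So, for every policy and past,

$$|h'-h|\le\beta c+\beta\,\mathbb E_u\max_\sigma F(u,\sigma)\le\Big(\beta+\frac{\beta R}{D}\Big)c+\beta D\eta\le\frac hn+\beta D\eta.$$

Since $K\beta D\eta=1/n$, Lemma 1 puts the total firing probability of every policy within $2/n$ of the reference value. Applying this to both $\pi_a$ and $\pi_b$ gives $|q-p|\le4/n$. For binary $Y$, (2) gives $|\mathrm{NIE}|\le|q-p|$. Taking $n\ge4/\varepsilon$ completes the proof. ∎

### E. Proof of Theorem 3

Take a unique game. We may assume that $R$ is divisible by any fixed integer $J$: use the alphabet $[R]\times[J]$ and the maps $\rho_e\times\mathrm{id}$, which leaves the value unchanged.

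Orient a uniform edge at random, inverting its bijection when it points from right to left. Write the result as $(v,v',\rho)$, and let $\nu$ be the law of $v$. Define a walk on pairs $(v,\tau)$ by drawing an oriented edge from $v$ and moving to $(v',\rho(\tau))$. The product of $\nu$ and the uniform law on $[R]$ is stationary. Write $A$ for the transition operator. In this section, means and inner products of functions of $(v,\tau)$ refer to the stationary law.

**One round.** A round has a hub and $d\le R$ layers, with states $(i,v,\tau)$ for $i\in[d]$.

- Action 0 moves from the hub to a stationary pair in layer 1. From layer $i<d$ it takes one step of the walk into layer $i+1$. From layer $d$ it ends the round.
- Action 1 ends the round at the hub with probability $1-d/R$. Otherwise it moves to $(i,v,1)$, with $i$ uniform and $v\sim\nu$. From $(i,v,\tau)$ it moves to $(i,v,\tau+1)$, ending the round if $\tau=R$.

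The MDP is acyclic, since transitions between layer states increase $(i,\tau)$ lexicographically. The policy $\pi_b$ always takes action 1, and the reference policy always takes action 0. The baseline takes action 1 with probability $\eta/(K(d+1))$ at each decision. By coupling, its law on state sequences is within total variation distance $\eta$ of the reference law.

**Value at most $\eta$.** Call a function $f\ge0$ a *partial labelling* if $\sum_\tau f(v,\tau)\le1$ for every $v$. The operator $A$ preserves this property because the maps are bijections. Partial labellings $f,g$ satisfy

$$R\,\langle f,Ag\rangle=\mathbb E_{(v,v',\rho)}\sum_\tau f(v,\tau)\,g(v',\rho(\tau))\le\eta. \tag{9}$$

To see this, condition on the orientation. Label the tail side at random using $f$, and the head side independently using $g$, assigning leftover probability arbitrarily. The conditional expectation in (9) is at most the expected fraction of satisfied edges.

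Fix $\Phi$ and a round. Put $L_i(v)=\sum_\tau\Phi(i,v,\tau)$ and

$$f_i(v,\tau)=\frac{\Phi(i,v,\tau)}{\max(1,L_i(v))}.$$

These are partial labellings with $f_i\le\Phi(i,\cdot,\cdot)$. Given that the hub does not fire, $\pi_b$ fires in the round with probability at most

$$\frac dR\cdot\frac1d\sum_i\mathbb E_\nu\min(1,L_i)=\sum_i\mathbb Ef_i.$$

For the reference policy, lower each firing probability to $f_i$ and apply the second Bonferroni inequality. By (9), it fires with probability at least

$$\sum_i\mathbb Ef_i-\sum_{i<j}\langle f_i,A^{j-i}f_j\rangle\ge\sum_i\mathbb Ef_i-\frac{d^2\eta}{2R}.$$

Lemma 1 with $\alpha=0$ now shows that every state variable with $q\ge p$ satisfies

$$\mathrm{NIE}\le q-p\le\frac{Kd^2\eta}{2R}+\eta. \tag{10}$$

**Value at least $1-\zeta$.** Fix a labelling $\tau(v)$ of this value. Let $W$ indicate a visit to a state $(i,v,\tau(v))$ in any round. Under $\pi_b$ this has probability exactly $d/R$ per round. The reference walk starts in this set with probability $1/R$. At each later step it enters the set from outside with probability at most $\zeta/R$, since this requires a violated edge. Hence

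$$q_W=1-\Big(1-\frac dR\Big)^K,\qquad p_W\le1-\Big(1-\frac{1+(d-1)\zeta}R\Big)^K+\eta. \tag{11}$$

**Part 1.** Use (G2), with $d=2$, $K=R/4$, $\zeta=2/3$ and $\eta\le\min(1/600,\,2\varepsilon/3)$. The bound (10) is $3\eta/2\le\varepsilon$. In the other case, (11) gives

$$q_W-p_W\ge\frac K{3R}\Big(1-\frac2R\Big)^{K-1}-\eta\ge\frac1{24}-\eta\ge\frac1{25}.$$

By (3), the NIE of $\max(W,Y)$ is at least $\mu(1-\mu)/25$.

**Part 2.** Use (G3), with $d=n^2$, $K=R/n$ and $\zeta=\eta=n^{-4}$. For $n\ge2$, the bound (10) is at most $1/n$. In the other case, (11) gives $p_W\le3/n$ and $q_W\ge1-e^{-n}$. Apply (3) with $n$ large. ∎

### F. Proof of Theorem 4

**The recursion.** A history variable started at a nonterminal state consists of one arbitrary continuation for each successor. A deterministic policy depending on the state history consists of a first action and one continuation for each successor. By induction, (5) lists exactly the triples of such pairs with $\phi$ taking values in $G$.

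Every retained triple is therefore attainable. To implement it, keep the current retained triple in memory and play its recorded action. After each transition, move to the triple recorded for the observed successor. At a terminal state, fire with the recorded probability $t$. The memory update uses only states, so it defines the same variable under both policies.

**Running time and pruning error.** The set $G$ has polynomial size. Every coordinate is a sum of products of at most $N$ transition probabilities, one element of $G$, and possibly one reward. Its bit length, and the absolute value of its logarithm when it is nonzero, are polynomially bounded. There are thus polynomially many cells, and both the running time and the memory are polynomial.

Coordinatewise multiplicative approximation is preserved by addition and nonnegative scaling. Each state adds at most $N$ prunings to the error, and a path has at most $N$ states. So every triple in the exact set $\mathcal V(s_0)$ is matched, in each coordinate, by a retained triple within a factor $(1+\gamma)^{N^2}\le1+\delta$.

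**Rounding the variable.** Take an admissible pair with mediated return $M$. If $(1-\varepsilon)M\le\mu$, the constant variable suffices. Otherwise, put $c=m/p$ and $\lambda=(q-p)/(1-p)$. By (2),

$$M=(1-\lambda)\mu+\lambda c,\qquad c>\mu,\qquad 0<\lambda\le1.$$

Divide $\phi$ by its largest value on a possible episode. This preserves $c$ and does not decrease $\lambda$. By backward induction on histories, we may also replace $\pi_b$ by a deterministic policy that maximizes $q$. Neither step decreases $M$, and we keep the same notation for the new pair.

Some episode now has $\phi=1$, and every possible episode has baseline probability at least $\kappa$. Therefore $q\ge p\ge\kappa$ and $m\ge\mu\kappa$. Rounding $\phi$ down to $G$ leaves it at least $(\phi-\delta\kappa)/(1+\delta)$. This does not increase $p$, and it multiplies $m$ and $q$ by at least $1-2\delta$. With $\theta=3\delta=\varepsilon^2/4$, some retained triple thus satisfies

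$$p'\le(1+\theta)p,\qquad m'\ge(1-\theta)m,\qquad q'\ge(1-\theta)q.$$

**The objective.** We have $M\ge qc$ by (1), and $\lambda c\le M\le c$. Together with $\mu<(1-\varepsilon)M$, these give

$$p\le\frac\mu c<1-\varepsilon,\qquad \lambda c\ge M-\mu>\varepsilon qc.$$

In particular $0<p'<1$ and $\lambda>\varepsilon q$. Define $c'$ and $\lambda'$ from the retained triple. Then $c'\ge(1-2\theta)c>\mu$. The function $(q-p)/(1-p)$ is nondecreasing in $q$ and nonincreasing in $p$, and $q-p>\varepsilon^2q>2\theta q$. Hence

$$\lambda'\ge\frac{q-p-2\theta q}{1-p}\ge\lambda-\frac{\varepsilon q}2>0.$$

So the retained triple is admissible, and

$$M'=\mu+(c'-\mu)\lambda'\ \ge\ M-2\theta c\lambda-\frac{\varepsilon qc}2\ \ge\ \Big(1-\frac{\varepsilon^2}2-\frac\varepsilon2\Big)M\ \ge\ (1-\varepsilon)M.$$

Taking the supremum over admissible pairs proves the guarantee. For a given Markov policy $\pi_b$, the same argument applies with the policy replacement step omitted. ∎
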